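# A faster algorithm and an approximation scheme for source location on trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the undirected *Source Location* (SL) problem the input is an $n$-node network with integral edge capacities, node costs and node demands $d(v)$. The task is to find a cheapest node set to which every node $v$ can send $d(v)$ units of flow. On trees SL is weakly NP-hard, and Kortsarz and Nutov solved it in $O(n\Delta^3)$ time, where $\Delta$ is the largest demand. We show that feasibility on a tree has a local certificate with only one number per edge. This yields a deterministic $O(n\Delta^2)$ time algorithm for trees. The algorithm performs three $(\min,+)$-convolutions per edge, so a recent result of Alman and Vassilevska Williams reduces its expected time to $O(n\Delta^{1.999})$. The same certificate gives two algorithms for trees whose number of arithmetic operations does not depend on $\Delta$: an exact algorithm that is polynomial in $n$ and the optimal cost, and a fully polynomial approximation scheme. Unless P=NP, neither of these two extends to series-parallel graphs.

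## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes with capacities $u(e)$, node demands $d(v)$ and node costs $c(v)$, all non-negative integers. For $S\subseteq V$ we write $\lambda(v,S)$ for the value of a maximum flow from $v$ to $S$, with $\lambda(v,S)=\infty$ if $v\in S$ and $\lambda(v,\emptyset)=0$. A set $S$ of *sources* is *feasible* if $\lambda(v,S)\ge d(v)$ for every $v\in V$. The *Source Location* (SL) problem asks for a feasible set of least cost. We denote this cost by $\mathsf{opt}$, and we let $\Delta=\max_v d(v)\ge 1$.

The problem models the placement of servers when each user needs a prescribed bandwidth to them, or must stay connected to them after a prescribed number of link failures. Each demand is tested separately. The version in which all the flows share the capacities is a different problem, studied in [3].

A *fully polynomial time approximation scheme* (FPTAS) is an algorithm that, given $0<\varepsilon\le1$, returns a feasible set of cost at most $(1+\varepsilon)\,\mathsf{opt}$ in time polynomial in the input size and $1/\varepsilon$. In all time bounds, an arithmetic operation on costs, capacities or demands counts as one step.

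SL is in P when all costs are equal or all demands are equal [15, 4]. In general it has approximation ratios $1+\ln\sum_v d(v)$ [5, 13] and $O(\Delta)$ [12], and it is hard to approximate within a logarithmic factor [13]. It is NP-hard already on stars [4], where it contains the minimization version of Knapsack. For trees, Kortsarz and Nutov [11] gave an $O(n\Delta^3)$ time algorithm, and Sakashita, Makino and Fujishige [13] independently gave a pseudopolynomial algorithm. We are not aware of a later improvement, or of an approximation scheme for trees.

The dynamic program of [11] keeps two numbers for each subtree: the flow that it provides and the flow that it receives. Its tables therefore have $\Theta(\Delta^2)$ entries. We show that a single number is enough, after a linear time computation that propagates *half* of each demand through the tree. The $(\min,+)$-*convolution* of $F$ and $F'$ is defined by $(F\oplus F')(t)=\min_{i+j=t}\{F(i)+F'(j)\}$. Our main result is:

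**Theorem 1.1** *SL on trees can be solved deterministically in $O(n\Delta^2)$ time. More precisely, it can be solved by at most $3n$ $(\min,+)$-convolutions of sequences of length at most $2\Delta+1$ and $O(n\Delta)$ further time. Using the algorithm of [2] for the convolutions gives a Las Vegas algorithm with expected time $O(n\Delta^{1.999})$.*

Fast convolution alone would not give this gain, since the recurrence of [11] amounts to $\Theta(\Delta)$ convolutions per edge. Stars encode Subset Sum with target $\Delta$, so by [1] the Strong Exponential Time Hypothesis excludes time $\Delta^{1-\varepsilon}n^{O(1)}$ for every $\varepsilon>0$. We leave the gap between the exponents $1$ and $1.999$ open.

When capacities are bandwidths, $\Delta$ may be exponential in the input size. Our tables are monotone and one-dimensional, so they can be indexed by cost instead of by flow. This gives:

**Theorem 1.2** *SL on trees can be solved in $O(n(\mathsf{opt}+1)^2)$ time, and it admits an FPTAS with running time $O(n^2\varepsilon^{-2}\log^3(n/\varepsilon))$.*

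In particular, SL on trees is in P when the costs are polynomially bounded, whatever the capacities and demands. Once the tables are available, the FPTAS uses standard tools: cost scaling and rounding as for Knapsack [9, 8], and the distinction between heavy and light children [14].

Theorem 1.2 does not extend to the graphs $K_{2,q}$, which are series-parallel and become stars when one node is deleted.

**Theorem 1.3** *SL is NP-hard on the graphs $K_{2,q}$, even if only one node has a positive demand and all costs are at most $n$. Hence it has no FPTAS on these graphs, unless P=NP.*

Section 2 develops the certificate and proves Theorem 1.1. The proofs of Theorems 1.2 and 1.3 follow in Sections 3 and 4.

## 2 Proof of Theorem 1.1

Let $G=T$ be a tree. We begin by doubling all capacities and demands, which does not change the feasible sets. From now on the demands are even and at most $2\Delta$.

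Let $N(v)$ be the set of neighbors of $v$. Let $\delta(X)$ be the set of edges with exactly one end in $X$. For a function $x$ on the edges and $E'\subseteq E$, put $x(E')=\sum_{e\in E'}x(e)$. For adjacent nodes $v,w$, let $T(v,w)$ be the node set of the component of $T-vw$ that contains $v$. Note that $\lambda(v,z)$ is the least capacity on the path from $v$ to $z$, and that $\lambda(v,v)=\infty$.

Given $S\subseteq V$ and adjacent nodes $v,w$, put
$$p(v,w)=\lambda(v,S\cap T(v,w)),\qquad g(v,w)=\lambda(v,S\cap T(w,v)).$$
Thus $p(v,w)$ is the flow that $v$ can send to its own side of the edge $vw$, and $g(v,w)$ is the flow that it can send across this edge. As in [11], we use the identity
$$g(v,w)=\min\{u(vw),\,p(w,v)\}, \tag{1}$$
and, for $v\notin S$, the identities
$$\lambda(v,S)=\sum_{y\in N(v)}g(v,y),\qquad p(v,w)=\sum_{y\in N(v)-w}g(v,y). \tag{2}$$

The following *half-demands* do not depend on $S$:
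$$h(v)=\max_{z\in V}\ \min\{d(z)/2,\ \lambda(v,z)\},\qquad h(v,w)=\max_{z\in T(v,w)}\ \min\{d(z)/2,\ \lambda(v,z)\}.$$
They are integers, and $d(v)/2\le h(v,w)\le h(v)\le\Delta$. Grouping the nodes $z$ by the first edge of the path from $v$ to $z$ gives
$$h(v,w)=\max\Big\{d(v)/2,\ \max_{y\in N(v)-w}\min\{u(vy),h(y,v)\}\Big\}, \tag{3}$$
$$h(v)=\max\big\{h(v,w),\ \min\{u(vw),h(w,v)\}\big\}. \tag{4}$$
All the half-demands can be computed in $O(n)$ time by one upward and one downward pass, keeping the two largest terms at each node.

By (4), $\min\{u(vw),h(v)\}=\min\{u(vw),\max\{h(v,w),h(w,v)\}\}$, which is symmetric in $v$ and $w$. We may therefore define
$$b(vw)=\min\{u(vw),h(v)\}=\min\{u(vw),h(w)\},\qquad \ell(v,w)=\max\{0,\ 2h(v,w)-u(vw)\}.$$

**Lemma 2.1** *Let $S$ be feasible and let $v\notin S$.*

*(a) If $g(v,y)<h(v)$ for all $y\in N(v)$, then $\lambda(v,S)\ge 2h(v)$.*

*(b) If $w\in N(v)$ and $g(v,y)<h(v,w)$ for all $y\in N(v)-w$, then $\lambda(v,S)\ge 2h(v,w)$.*

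**Proof:** For each $y\in N(v)$, take a minimum cut between $v$ and $S\cap T(y,v)$ in the subtree on $T(y,v)\cup\{v\}$. Its capacity is $g(v,y)$. Let $X$ consist of $v$ and the $v$-sides of these cuts. Then $X\cap S=\emptyset$, and $u(\delta(X))=\lambda(v,S)$ by (2). Since $S$ is feasible, $d(z)\le\lambda(v,S)$ for every $z\in X$. Moreover, a node $z\in T(y,v)$ with $\lambda(v,z)>g(v,y)$ lies in $X$, because the cut chosen for $y$ is too small to separate it from $v$.

For (a), let $z$ attain the maximum in the definition of $h(v)$. Then $\lambda(v,z)\ge h(v)$, so $z\in X$. Hence $\lambda(v,S)\ge d(z)\ge 2h(v)$. For (b), apply the same argument to a node $z\in T(v,w)$ that attains $h(v,w)$. □

A *certificate* for $S$ consists of *pointers* and *labels*. Some of the nodes $v\notin S$ have a pointer $\pi(v)\in N(v)$, and no two nodes point to each other. Every edge $e$ has an integral label $0\le x(e)\le b(e)$. We require:

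(i) If neither end of $e$ points to the other, then $x(e)=b(e)$.

(ii) If $v\notin S$ has no pointer, then $x(\delta(v))\ge 2h(v)$.

(iii) If $\pi(v)=w$, then $\ell(v,w)\le x(vw)\le x(\delta(v)-vw)$.

Informally, $v$ points to $w$ when the sources on its own side cannot supply $b(vw)$ units. The label records what they do supply.

**Lemma 2.2** *Every feasible set has a certificate.*

**Proof:** Let $S$ be feasible. Call an ordered pair $(v,w)$ of adjacent nodes *weak* if $p(v,w)<b(vw)$. In this case $v\notin S$ and $p(v,w)<h(v)$.

Suppose that $(v,w)$ is weak. We claim that $(w,v)$ is not weak, and that $(v,w')$ is not weak for any $w'\ne w$. In either case we would have $g(v,w)<h(v)$: in the first since $g(v,w)\le p(w,v)<b(vw)$, and in the second since $g(v,w)\le p(v,w')$. By (2), all the values $g(v,y)$ would then be less than $h(v)$, and $\lambda(v,S)=p(v,w)+g(v,w)<2h(v)$. This contradicts Lemma 2.1(a).

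Hence we may set $\pi(v)=w$ and $x(vw)=p(v,w)$ for every weak pair $(v,w)$, and $x(e)=b(e)$ on all other edges. Then (i) holds. We also have
$$x(vy)=\min\{g(v,y),h(v)\}\qquad\text{whenever }(v,y)\text{ is not weak}. \tag{5}$$
Indeed, by (1) the right-hand side equals $\min\{p(y,v),b(vy)\}$. This is $x(vy)$ whether or not $(y,v)$ is weak.

To prove (ii), let $v\notin S$ have no pointer, so that (5) applies to every edge at $v$. If $g(v,y)<h(v)$ for all $y$, then $x(\delta(v))=\lambda(v,S)\ge2h(v)$ by Lemma 2.1(a). Otherwise $g(v,w)\ge h(v)$ for some $w$. Then $u(vw)\ge h(v)$, so $x(vw)=b(vw)=h(v)$. As $(v,w)$ is not weak, $\sum_{y\ne w}g(v,y)\ge h(v)$. This inequality survives truncating each term at $h(v)$. Thus $x(\delta(v)-vw)\ge h(v)$, and (ii) follows.

To prove (iii), let $\pi(v)=w$. For $y\ne w$ we have $g(v,y)\le p(v,w)<h(v)$, so (5) and (2) give
$$x(\delta(v)-vw)=p(v,w)=x(vw).$$
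It remains to show that $p(v,w)+u(vw)\ge 2h(v,w)$. If $p(v,w)\ge h(v,w)$, this holds because $u(vw)\ge b(vw)>p(v,w)$. If $p(v,w)<h(v,w)$, then Lemma 2.1(b) applies, and $p(v,w)+u(vw)\ge\lambda(v,S)\ge2h(v,w)$. □

**Lemma 2.3** *Every set that has a certificate is feasible.*

**Proof:** Let $(\pi,x)$ be a certificate for $S$. If $\pi(v)=w$, then $2h(v,w)-u(vw)\le x(vw)\le u(vw)$, so $h(v,w)\le u(vw)$. By (4), also $h(v)\le u(vw)$. Thus
$$h(v,w)\le h(v)=b(vw)\le u(vw)\qquad\text{whenever }\pi(v)=w. \tag{6}$$

We first show that for all adjacent $v,w$,
$$p(v,w)\ge x(vw)\ \text{ if } v\text{ points to }w,\qquad p(v,w)\ge b(vw)\ \text{ otherwise}. \tag{7}$$
Since $x\le b\le u$, statement (7) for a pair $(y,v)$ implies $g(v,y)\ge x(vy)$.

We prove (7) by induction on $|T(v,w)|$. It is trivial for $v\in S$, so let $v\notin S$. The induction hypothesis applies to the pairs $(y,v)$ with $y\neq w$, and gives $p(v,w)\ge x(\delta(v)-vw)$. There are three cases.

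- If $\pi(v)=w$, then $p(v,w)\ge x(vw)$ by (iii).
- If $v$ has no pointer, then $p(v,w)\ge 2h(v)-x(vw)\ge h(v)\ge b(vw)$, by (ii) and $x(vw)\le b(vw)\le h(v)$.
- If $\pi(v)=y\ne w$, then $y$ does not point to $v$, so $p(y,v)\ge b(vy)$ by induction. Now (1) and (6) give $p(v,w)\ge g(v,y)\ge b(vy)=h(v)\ge b(vw)$.

This proves (7). Next we show that for every $v\notin S$,
$$\lambda(v,S)\ge2h(v)\ \text{ if }v\text{ has no pointer},\qquad \lambda(v,S)\ge 2h(v,w)\ \text{ if }\pi(v)=w. \tag{8}$$
Both bounds are at least $d(v)$, so (8) implies the lemma.

The pointers contain no directed cycle, since $T$ is a tree and no two nodes point to each other. We use induction on the length of the path of pointers that starts at $v$. If $v$ has no pointer, then $\lambda(v,S)\ge x(\delta(v))\ge 2h(v)$ by (7) and (ii). If $\pi(v)=w$, then by (1) and (2),
$$\lambda(v,S)=\min\{\,p(v,w)+u(vw),\ \ p(v,w)+p(w,v)\,\}.$$
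The first term is at least $x(vw)+u(vw)\ge2h(v,w)$, by (7) and (iii). The second term is infinite if $w\in S$. Otherwise it is at least $\lambda(w,S)$, which by induction is at least $2h(w)$, or at least $2h(w,w')$ for some $w'\ne v$. By (4) and (3), both $h(w)$ and $h(w,w')$ are at least $\min\{u(vw),h(v,w)\}$. By (6), this minimum equals $h(v,w)$. □

By Lemmas 2.2 and 2.3, it suffices to find a cheapest set that has a certificate. We do so by dynamic programming.

Root $T$ at any node $r$, and let $T_v$ be the subtree rooted at $v$. For $v\ne r$ with parent $w$, write $e_v=vw$ and $b_v=b(e_v)$. A *partial certificate at $v$* specifies the sources and pointers in $T_v$, the labels of the edges of $T_v$, and a label $0\le x(e_v)\le b_v$. It must meet all the requirements on the nodes and edges of $T_v$, and $v$ is allowed to point to $w$. Its cost is the cost of its sources. We distinguish two kinds, which may overlap.

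- It is *supplying* if $v$ points to $w$ or $x(e_v)=b_v$. These are the partial certificates that can be used when $w$ does not point to $v$. As a supplying certificate, its *value* is $x(e_v)$.
- It is *receiving* if $v$ does not point to $w$ and $x(e_v)\ge\ell(w,v)$. These are the ones that can be used when $w$ points to $v$. As a receiving certificate, its *value* is $-x(e_v)$.

For an integer $t$, let $A_v(t)$ be the least cost of a supplying partial certificate at $v$ of value at least $t$. Define $C_v(t)$ in the same way for receiving ones. A minimum over the empty set is $\infty$.

Now let $v$ be any node, with children $a_1,\dots,a_k$. Consider choices of one partial certificate at each of $a_1,\dots,a_i$, with total value at least $t$. Let $P_i(t)$ be the least total cost when all of them are supplying. Let $Q_i(t)$ be the least total cost when one of them is used as receiving and the others as supplying. All the tables $A_v,C_v,P_i,Q_i$ are non-decreasing in $t$.

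We have $P_0(t)=0$ for $t\le0$, $P_0(t)=\infty$ for $t>0$, and $Q_0\equiv\infty$. For $i\ge1$,
$$P_i=P_{i-1}\oplus A_{a_i},\qquad Q_i=\min\{\,Q_{i-1}\oplus A_{a_i},\ \ P_{i-1}\oplus C_{a_i}\,\}. \tag{9}$$

Let $v\ne r$ have parent $w$. For $0\le j\le b_v$, let $B_v(j)$ be the least cost of a partial certificate at $v$ in which $x(e_v)=j$ and $v$ does not point to $w$. Then
$$B_v(j)=\min\{\,c(v)+P_k(0),\ \ P_k(2h(v)-j),\ \ Q_k(-j)\,\}. \tag{10}$$
In the first term $v$ is a source, and the labels at $v$ are unconstrained. In the second, $v$ is neither a source nor has a pointer, and the argument expresses (ii). In the third, $v$ points to a child $a$. The upper bound on $x(e_a)$ in (iii) then says that the values at the children sum to at least $-j$, and the lower bound is part of the definition of a receiving certificate.

By (10), $B_v$ is non-increasing. Consequently
$$C_v(t)=\begin{cases}B_v(\min\{b_v,-t\})&\text{if }\min\{b_v,-t\}\ge\ell(w,v),\\ \infty&\text{otherwise.}\end{cases} \tag{11}$$
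Finally, $A_v(t)=\infty$ for $t>b_v$, and for $t\le b_v$,
$$A_v(t)=\min\{\,B_v(b_v),\ \ P_k(\max\{t,\ell(v,w)\})\,\}, \tag{12}$$
where the second term is omitted if $\ell(v,w)>b_v$. The second term covers the case $\pi(v)=w$. There, by (iii), it is best to take the smallest permitted label, which is $\max\{t,\ell(v,w)\}$.

At the root there is no parent edge, and the three cases of (10) give
$$\mathsf{opt}=\min\{\,c(r)+P_k(0),\ \ P_k(2h(r)),\ \ Q_k(0)\,\}. \tag{13}$$

It remains to bound the running time. Formulas (10)–(13) use $P_k(t)$ only for $0\le t\le2\Delta$, and $Q_k(t)$ only for $-\Delta\le t\le0$. The tables $A_v,P_i$ are constant for $t\le0$, and the tables $C_v,Q_i$ are constant for $t\le-\Delta$. By monotonicity, arguments below these thresholds are never needed in the convolutions in (9). Hence we store $A_v,P_i$ on $[0,2\Delta]$ and $C_v,Q_i$ on $[-\Delta,0]$, and these entries determine the required entries in (9).

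Each edge thus accounts for three convolutions of length at most $2\Delta+1$ and for $O(\Delta)$ other operations. To recover an optimal set we trace (13) back through the tables. This visits $O(1)$ entries per node, and a minimizer for each is found in $O(\Delta)$ time. Computing the convolutions directly gives the bound $O(n\Delta^2)$.

For the last assertion of the theorem we use two results.

- A convolution of length $L$ reduces, in $O(L^{3/2})$ time, to $O(\sqrt L)$ $(\min,+)$-products of matrices of order $O(\sqrt L)$ [6].
- The $(\min,+)$-product of two real matrices of order $m$ has a Las Vegas algorithm with expected time $O(m^{2.998})$, which only adds, subtracts and compares entries [2, Theorem 2].

Together they give expected time $O(L^{1.999})$ per convolution. Here we represent $\infty$ by $1+\sum_v c(v)$. The proof of Theorem 1.1 is complete.

**Remark** If $a_i$ is a leaf, then $A_{a_i}$ and $C_{a_i}$ take at most two finite values, so (9) takes $O(\Delta)$ time. The same time suffices for $i=1$, as $P_1=A_{a_1}$ and $Q_1=C_{a_1}$. A caterpillar can be rooted and ordered so that these are the only cases. Hence on caterpillars the algorithm runs in $O(n\Delta)$ time.

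## 3 Proof of Theorem 1.2

We evaluate the same recurrences with a different representation of the tables. A *step* of a non-decreasing table $F$ is a pair $(t,F(t))$ with $F(t)<F(t+1)$. Each of our tables is infinite for large $t$, so it is determined by its steps:
$$F(t)=\min\{\gamma:\ (t',\gamma)\text{ is a step and }t'\ge t\}.$$
The table $B_v$ is stored in the same way, as a function of $-j$.

Fix an integer $K\ge1$, and replace every entry larger than $K$ by $\infty$ as soon as it is computed. Costs are non-negative, so entries that are at most $K$ are unaffected. Each table now has at most $K+1$ steps.

Two tables with $s$ and $s'$ steps can be convolved in $O(K+ss')$ time. We add all pairs of steps, keep the largest $t$ for each cost $\gamma\le K$, and delete dominated pairs in one scan. The other operations in (9)–(13) are pointwise minima, shifts, truncations of the argument and additions of a constant. Each takes $O(K)$ time. With every step we store the steps that produced it, so that a solution can be traced back.

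Thus in $O(nK^2)$ time we either find an optimal set or learn that $\mathsf{opt}>K$. Trying $K=1,2,4,\dots$ proves the first part of the theorem.

For the FPTAS we make one operand of each convolution short. Assume that $n\ge2$.

**Lemma 3.1** *Let $K\ge2$ be an integer, let $0<\eta\le1$, and put $\rho=(1+\eta)^{\log_2n}$. There is an $O(nK\eta^{-1}\log K)$ time algorithm that either fails or returns a feasible set. If $\rho\cdot\mathsf{opt}\le K$, it returns a feasible set of cost at most $\rho\cdot\mathsf{opt}$.*

**Proof:** Order the children of each node so that $a_1$ has the largest subtree. Run the algorithm above with one change. For $i\ge2$, before using $A_{a_i}$ and $C_{a_i}$ in (9), round each of their finite positive entries up to the largest integer in the interval $[(1+\eta)^m,(1+\eta)^{m+1})$ that contains it. The rounded tables are non-decreasing and have $O(\eta^{-1}\log K)$ steps. No convolution is needed for $i=1$, so the time bound follows.

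Let $F$ be any exact table at a node $v$, and let $\tilde F$ be the computed one. Entries are only rounded up. Hence tracing back a finite entry $\tilde F(t)$ yields partial certificates as in the definition of $F(t)$, of total cost at most $\tilde F(t)$. In particular, any set returned is feasible, by Lemma 2.3.

Put $\rho_v=(1+\eta)^{\log_2|T_v|}$, where $|T_v|$ is the number of nodes of $T_v$. We claim that
$$\tilde F(t)\le\rho_vF(t)\qquad\text{whenever }\rho_vF(t)\le K.$$
We use induction on the order of computation. For $i\ge2$ we have $|T_{a_i}|\le|T_v|/2$, so $(1+\eta)\rho_{a_i}\le\rho_v$. Also $\rho_{a_1}\le\rho_v$. Thus the tables of the children satisfy the claim with the factor $\rho_v$, even after rounding.

Every recurrence expresses $F(t)$ as a minimum of sums of earlier entries and possibly $c(v)$. Each term of a minimizing sum is at most $F(t)$, so the induction hypothesis applies to it. The corresponding computed sum is therefore at most $\rho_vF(t)\le K$, and it is not discarded. This proves the claim. The same argument applied to (13) gives the lemma. □

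Let $\gamma$ be the least node cost for which $\{v:c(v)\le\gamma\}$ is feasible. Supersets of feasible sets are feasible, so binary search with (1) and (2) finds $\gamma$ in $O(n^2\log n)$ time. An optimal set contains a node of cost at least $\gamma$, and hence $\gamma\le\mathsf{opt}\le n\gamma$. If $\gamma=0$, we return $\{v:c(v)=0\}$.

Otherwise, for each $\Gamma=2^i\gamma$ with $0\le i\le\lceil\log_2n\rceil$, put
$$\theta=\frac{\varepsilon\Gamma}{8n},\qquad c'(v)=\Big\lceil \frac{c(v)}{\theta}\Big\rceil,\qquad K=\Big\lceil\frac{14n}{\varepsilon}\Big\rceil,\qquad \eta=\frac{\varepsilon}{4\log_2n},$$
and apply Lemma 3.1 with the costs $c'$. Among the sets found, we return the cheapest with respect to $c$. The total time is $O(n^2\varepsilon^{-2}\log^3(n/\varepsilon))$.

One of the values tried satisfies $\mathsf{opt}\le\Gamma\le2\,\mathsf{opt}$. For this value, the optimum $\mathsf{opt}'$ under $c'$ satisfies
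$$\mathsf{opt}'\le\mathsf{opt}/\theta+n\le9n/\varepsilon.$$
Since $\rho\le e^{\varepsilon/4}\le1+\varepsilon/2$, we have $\rho\cdot\mathsf{opt}'\le K$. The lemma therefore returns a feasible set $S$ with
$$c(S)\le\theta\,c'(S)\le(1+\varepsilon/2)(\mathsf{opt}+n\theta)\le(1+\varepsilon/2)(1+\varepsilon/4)\,\mathsf{opt}\le(1+\varepsilon)\,\mathsf{opt}.$$
This completes the proof of Theorem 1.2.

## 4 Proof of Theorem 1.3

We adapt the classical argument that two-dimensional Knapsack has no FPTAS [8, 10]. Two cuts will play the role of the two constraints. The reduction is from the following NP-complete problem [7, Problem SP12].

**Equal-Cardinality Partition:**
*Input:* Positive integers $s_1,\dots,s_{2k}$ with sum $2\sigma$.
*Question:* Is there a set $I$ of $k$ indices with $s(I):=\sum_{i\in I}s_i=\sigma$?

Let $U=2\sigma+1$. Take $K_{2,2k}$ with sides $\{v,w\}$ and $\{y_1,\dots,y_{2k}\}$, and set
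$$u(vy_i)=2U,\qquad u(wy_i)=U-s_i,\qquad d(v)=3kU-\sigma.$$
All other demands are $0$. Each $y_i$ costs $1$, while $v$ and $w$ cost $k+1$.

A set of cost at most $k$ has the form $S=\{y_i:i\in I\}$ with $|I|=j\le k$. Consider the sets $X$ that contain $v$ and avoid $S$. If $w\in X$, the capacity $u(\delta(X))$ is smallest when $X=V-S$, and it then equals
$$3jU-s(I).$$
If $w\notin X$, it is again best to put every $y_i\notin S$ in $X$, since $U-s_i<2U$. The capacity is then
$$2jU+\sum_{i\notin I}(U-s_i)=(2k+j)U-2\sigma+s(I).$$
The set $S$ is feasible exactly when both values are at least $3kU-\sigma$. For $j<k$ the first value is too small. For $j=k$ the two conditions read $s(I)\le\sigma$ and $s(I)\ge\sigma$.

Hence $\mathsf{opt}\le k$ if and only if the partition exists, which proves NP-hardness. As the costs are integers, an FPTAS run with $\varepsilon=1/(k+1)$ would decide in polynomial time whether $\mathsf{opt}\le k$. This proves Theorem 1.3.
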